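\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bA}{\bm A}\newcommand{\bD}{\bm D}\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}
\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}\newcommand{\bZ}{\bm Z}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
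\newcommand{\bs}{\bm s}

\begin{document}
\title{Object reconstruction using a sampled approximation graph: relative error with an optimal runtime exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An object that moves and deforms over $N$ measurements of length $M$ can be recovered by minimizing a data fidelity term plus $\mu$ times its total change, over all movements of speed at most $C$. The ORKA algorithm of Bossmann and Ma solves this problem up to an additive error. Its error bound is quadratic in $N$, and its graph must be exponentially large in $\sqrt\mu$ before the method becomes accurate.

We give a deterministic algorithm that attains the minimum up to a factor $1+\eps$, for arbitrary data, in $MN(2C(1+\eps L))^{O(1/\eps)}$ operations, where $L=\min\{N,\lceil\sqrt\mu\rceil\}$. This is a polynomial time approximation scheme even when $\mu$ and $C$ are part of the input. For the original ORKA graph we prove approximation ratios that do not depend on $N$.

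We also show that exact reconstruction is NP-hard for every fixed rational $\mu>0$ and every $C\geq1$. Under the Gap Exponential Time Hypothesis our runtime exponents are optimal up to a constant factor.
\end{abstract}

\section{Introduction}

A seismic wave recorded along a line of sensors appears in every trace, each time with a different delay and a slightly different form. The same holds for an ultrasonic echo or for a person in a video. If the measurements are stored as the columns of a matrix $\bD\in\mathbb R^{M\times N}$, such an object is a matrix with slowly varying columns in which every column has been shifted. The form of the object is easy to estimate once the shifts are known. Finding the shifts is a combinatorial problem.

Bossmann and Ma \cite{BM22} formulated this task as a minimization problem with a speed limit $C$ and a parameter $\mu$ that penalizes changes of form. Eliminating the form leaves a weighted sum of correlations between the shifted columns. The weights decay like $e^{-\phi|j-k|}$, where $\phi=\arccosh(1+\frac1{2\mu})$. Their ORKA algorithm keeps the pairs with $|j-k|\leq K$ and solves a longest path problem on a graph with $O(N(2C+1)^K)$ edges. For normalized columns and fixed $\mu$, their main theorem bounds the additive error by a quantity of order $N^2e^{-K\phi}$. The later multiresolution versions \cite{BW22,BMW24} reduce the base $2C+1$ to $3$. They keep the truncation, and they rely on the data being smooth enough for a coarse path to predict the fine one.

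Three questions remain. First, an additive bound says little when the model fits well and the minimum is small. Second, $\phi\approx\mu^{-1/2}$ for large $\mu$, so the decay only starts at $K\approx\sqrt\mu$. By then the graph is exponentially large in $\sqrt\mu$, and large $\mu$ is what noisy data requires. Third, NP-hardness of the problem is suspected in \cite{BM22} but not proved.

In this work we settle all three. Our main result, Theorem~\ref{thm:main}, gives for every $K\geq1$ the approximation ratio
\begin{align}\label{intro}
1+\frac{e^{-K\phi}}{K}\qquad\text{in}\qquad MN\Big(2C\Big(1+\frac LK\Big)\Big)^{O(K)}\text{ operations},\qquad L=\min\{N,\lceil\sqrt\mu\rceil\}.
\end{align}
The error is relative and independent of $N$, and it keeps the exponential decay. Because of the factor $1/K$ it also tends to zero uniformly in $\mu$. At fixed accuracy, the runtime is therefore polynomial in $\sqrt\mu$ and $C$, and linear in the data size. For the graph of \cite{BM22} we reduce the additive bound to $2Ne^{-K\phi}$ and obtain the ratio $\coth^2(K\phi/2)$ by changing only the edge weights (Theorem~\ref{thm:band}). Finally, one reduction proves NP-hardness and matching conditional lower bounds on the runtime (Theorem~\ref{thm:lower}).

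Several of our tools come from other problems. Approximating a mean by a few samples is Maurey's empirical method \cite{Pisier81}, which Inaba, Katoh and Imai \cite{IKI94} used for clustering. Li, Ma and Wang \cite{LMW02} guess the alignment of a few strings and align all others to their consensus. Kel'manov, Romanchenko and Khamidullin \cite{KRK17} combine a search for a centroid with dynamic programming under gap constraints. These works look for fixed centers. Here the center changes from column to column, and errors in its increments are multiplied by $\mu$. Polynomial approximation of inverse band matrices goes back to Demko, Moss and Smith \cite{DMS84}, and the resulting decay also underlies approximation schemes for quadratic problems with indicator variables \cite{GHL24,CFGHL26}. Bandeira, Charikar, Singer and Zhu \cite{BCSZ14} proved hardness of multireference alignment, which is the limit $\mu=\infty$ without a speed limit. We borrow from them the idea of reserving separate rows for each constraint. A related lower bound for approximation schemes on strings is given in \cite{BLL15}.

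Section~\ref{sec:not} fixes the notation and describes the weights as a probability distribution. Section~\ref{sec:model} recalls the model and the known error bound. The algorithms and their guarantees are derived in Section~\ref{sec:alg}, and the lower bounds in Section~\ref{sec:lower}.

\section{Notations and Preliminary}\label{sec:not}

Matrices are bold capitals, and their columns carry the corresponding lowercase letter. Thus $\bm d_k$, $\bu_k$, $\bx_k$ are the $k$-th columns of $\bD$, $\bU$, $\bX$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[N]=\{1,\ldots,N\}$. The cyclic shift $\bJ$ acts on $\mathbb R^M$ by $(\bJ\bz)_i=z_{i-1}$, with indices modulo $M$. For $\bl\in\mathbb Z^N$, the operator $\mathcal S_{\bl}$ multiplies the $k$-th column of a matrix by $\bJ^{\lambda_k}$.

Throughout, $\mu>0$ is real and $C,K\geq1$ are integers. Let $\bT\in\mathbb R^{N\times N}$ be the symmetric matrix with $\bz^T\bT\bz=\sum_{k<N}(z_{k+1}-z_k)^2$. It has the orthogonal eigenbasis
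\begin{align}\label{eig}
\big(\cos((j-\tfrac12)\theta)\big)_{j=1}^N\quad\text{with eigenvalues}\quad 2-2\cos\theta,\qquad\theta=\frac{l\pi}N,\quad l=0,\ldots,N-1.
\end{align}
We set
\begin{align*}
\bA=\bI+\mu\bT,\qquad \bW=\bA^{-1},\qquad \phi=\arccosh\Big(1+\frac1{2\mu}\Big),\qquad q=e^{-\phi}.
\end{align*}
Since $2\sinh(\phi/2)=\mu^{-1/2}$, we have
\begin{align}\label{phi}
\phi\leq\mu^{-1/2}\leq e^\phi-1.
\end{align}

We describe $\bW$ by the method of images. Let $\cR:\mathbb Z\to[N]$ be the $2N$-periodic map with $\cR(j)=\cR(1-j)=j$ for $j\in[N]$. It satisfies $|\cR(t+d)-t|\leq|d|$ for $t\in[N]$. Let $\xi$ be a random integer with
\begin{align*}
\Pr(\xi=d)=g(d)=\frac{1-q}{1+q}\,q^{|d|}.
\end{align*}
Summing geometric series and using (\ref{phi}) gives
\begin{align}\label{tail}
\omega:=\Pr(|\xi|>K)=\frac{2q^{K+1}}{1+q}\leq q^K,\qquad
\E\big[\,|\xi|\ \big|\ |\xi|>K\big]=K+1+\frac q{1-q}\leq K+1+\sqrt\mu.
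\end{align}

\begin{lemma}\label{lem:W}
We have $W_{tj}=\Pr(\cR(t+\xi)=j)$. In particular, the rows and columns of $\bW$ sum to one. Moreover, for all $t,t',j\in[N]$,
\begin{align}\label{harnack}
W_{tj}\leq e^{\phi|t-t'|}W_{t'j},\qquad W_{tj}\geq e^{-N\phi}/N.
\end{align}
\end{lemma}
\begin{proof}
Since $1+2\mu=2\mu\cosh\phi$, the expression $(1+2\mu)g(d)-\mu g(d-1)-\mu g(d+1)$ vanishes for $d\neq0$. Its sum over all $d$ is $1$, so it equals $1$ at $d=0$. Given $\bz\in\mathbb R^N$, put $u(t)=\sum_{n\in\mathbb Z}g(n-t)z_{\cR(n)}$. Then
\begin{align*}
(1+2\mu)u(t)-\mu u(t-1)-\mu u(t+1)=z_t,\qquad t\in[N].
\end{align*}
The symmetries of $\cR$ give $u(0)=u(1)$ and $u(N+1)=u(N)$. Hence $(u(t))_{t\in[N]}=\bW\bz$, which is the first claim. The first inequality in (\ref{harnack}) follows from $g(n-t)\leq e^{\phi|t-t'|}g(n-t')$. It implies the second one, because every column of $\bW$ has an entry of size at least $1/N$.
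\end{proof}

\section{Model and minimization problem}\label{sec:model}

\begin{definition}[\cite{BM22}]
A vector $\bl\in\mathbb Z^N$ is feasible if $|\lambda_{k+1}-\lambda_k|\leq C$ for all $k<N$. Object reconstruction is the problem of minimizing
\begin{align}\label{problem}
\cE(\bl,\bU)=\|\bD-\mathcal S_{\bl}(\bU)\|_F^2+\mu\sum_{k=1}^{N-1}\|\bu_{k+1}-\bu_k\|^2
\end{align}
over all feasible $\bl$ and all $\bU\in\mathbb R^{M\times N}$.
\end{definition}

Put $\cF(\bl)=\min_{\bU}\cE(\bl,\bU)$, and let $\cF^*$ be the minimum of (\ref{problem}). Taking $\bU=\bm0$ shows that $\cF(\bl)\leq\|\bD\|_F^2$. When $\bl$ is clear from the context, $\bX=\mathcal S_{-\bl}(\bD)$ denotes the aligned data, so that $\bx_k=\bJ^{-\lambda_k}\bm d_k$. The fidelity term is then $\|\bX-\bU\|_F^2$. We also write
\begin{align*}
\|\bZ\|_{\bA}^2=\tr(\bZ\bA\bZ^T)=\|\bZ\|_F^2+\mu\sum_{k<N}\|\bz_{k+1}-\bz_k\|^2.
\end{align*}

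\begin{lemma}\label{lem:basic}
For all $\bl$ and $\bU$,
\begin{align}
\cE(\bl,\bU)&=\cF(\bl)+\|\bU-\bX\bW\|_{\bA}^2,\label{square}\\
\cF(\bl)&=\tr(\bX(\bI-\bW)\bX^T)=\frac12\sum_{j,k}W_{jk}\|\bx_j-\bx_k\|^2.\label{pairs}
\end{align}
For $\bU=\bX\bW$, the local variances $\sigma_t^2=\sum_jW_{tj}\|\bx_j-\bu_t\|^2$ satisfy
\begin{align}\label{sigma}
\sum_{t=1}^N\sigma_t^2\leq2\cF(\bl),\qquad\sigma_t^2\leq e^{\phi|t-t'|}\sigma_{t'}^2.
\end{align}
\end{lemma}
\begin{proof}
Completing the square in $\cE=\|\bX\|_F^2-2\langle\bX,\bU\rangle+\|\bU\|_{\bA}^2$ gives (\ref{square}) and the trace formula. The sum over pairs follows since $\bW$ is symmetric with row sums one. The weighted mean $\bu_t=\sum_jW_{tj}\bx_j$ minimizes $\sum_jW_{tj}\|\bx_j-\by\|^2$ over $\by$. Inserting $\by=\bx_t$ and summing over $t$ gives the first part of (\ref{sigma}). Inserting $\by=\bu_{t'}$ and using (\ref{harnack}) gives the second.
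\end{proof}

ORKA computes a feasible maximizer $\bl_K$ of $\tau_K(\bl)=\sum_{|j-k|\leq K}W_{jk}\langle\bx_j,\bx_k\rangle$. The norms $\|\bx_k\|$ do not depend on $\bl$. Hence $\cF=\|\bD\|_F^2-\tau_{N-1}$, and $\bl_K$ minimizes
\begin{align*}
\cF_K(\bl)=\frac12\sum_{|j-k|\leq K}W_{jk}\|\bx_j-\bx_k\|^2.
\end{align*}
In our notation, \cite[Theorem~7]{BM22} states that for $K<N-1$ and $\|\bm d_k\|\leq1$,
\begin{align}\label{old}
\cF(\bl_K)-\cF^*\leq\frac{(N-K)^2}{\mu\sinh\phi\,\sinh(N\phi)}\min\big\{2e^{(N-K)\phi},\,e^{(N-K)^2\phi^2/2}\big\}.
\end{align}
The graph construction in \cite{BM22} does not use the particular weights. For any symmetric matrix $\bm B$ with $B_{jk}=0$ for $|j-k|>K$, it maximizes $\sum B_{jk}\langle\bx_j,\bx_k\rangle$ over the feasible $\bl$ by one longest path computation. Its edges record $K$ consecutive increments of $\bl$, so there are $O(N(2C+1)^K)$ of them.

\section{Algorithm and theory}\label{sec:alg}

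We first determine what can be achieved on the existing graph and where ORKA fails. We then construct the graph that gives (\ref{intro}).

\subsection{Relative error on the $K$-approximation graph}

\begin{theorem}\label{thm:band}
Let $\bD$ be arbitrary and $K<N-1$.
\begin{enumerate}
\item[(a)] With $\eta=e^{-K\phi}(1+K\phi+(K\phi)^2/2)<1$, the output of ORKA satisfies
\begin{align*}
\cF(\bl_K)-\cF^*\leq2e^{-K\phi}\|\bD\|_F^2\qquad\text{and}\qquad\cF(\bl_K)\leq\frac{\cF^*}{1-\eta}.
\end{align*}
\item[(b)] There are explicit weights on the same graph for which a longest path $\hat{\bl}$ satisfies
\begin{align*}
\cF(\hat{\bl})\leq\coth^2(K\phi/2)\,\cF^*.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:W}, every $\bl$ satisfies
\begin{align*}
0\leq\cF-\cF_K\leq\sum_{|j-k|>K}W_{jk}(\|\bx_j\|^2+\|\bx_k\|^2)\leq2\omega\|\bD\|_F^2.
\end{align*}
In particular $\cF_K(\bl_K)\leq\cF^*$, and the additive bound follows. For the relative bound it suffices to show $\cF_K\geq(1-\eta)\cF$.

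Put $E_d=\frac12\sum_{t\in[N]}\|\bx_t-\bx_{\cR(t+d)}\|^2$. Lemma~\ref{lem:W} gives $\cF=\sum_dg(d)E_d$ and $\cF_K\geq\sum_{|d|\leq K}g(d)E_d$. Expanding in the basis (\ref{eig}), we have $\bx_{\cR(t)}=\sum_\theta\bm a_\theta\cos((t-\frac12)\theta)$ for all $t\in\mathbb Z$. By Parseval's identity,
\begin{align*}
E_d+E_{-d}=\frac12\sum_{t=1}^{2N}\|\bx_{\cR(t)}-\bx_{\cR(t+d)}\|^2=N\sum_\theta\|\bm a_\theta\|^2(1-\cos d\theta).
\end{align*}
It is thus enough to prove $\Sigma_K\leq\eta\Sigma_0$ for $0<\theta<\pi$, where $\Sigma_K=\sum_{d>K}q^d(1-\cos d\theta)$. With $h=(1-q)^2+2q(1-\cos\theta)$, the geometric series gives
\begin{align*}
\Sigma_0=\frac{q(1+q)(1-\cos\theta)}{(1-q)h},\qquad\sum_{d\geq1}q^d\sin d\theta=\frac{q\sin\theta}h.
\end{align*}
We insert $1-\cos(K+d)\theta=(1-\cos K\theta)+\cos K\theta\,(1-\cos d\theta)+\sin K\theta\sin d\theta$ and obtain
\begin{align*}
\frac{\Sigma_K}{q^K\Sigma_0}=\Big[\cos K\theta+\frac{2q}{1+q}(1-\cos K\theta)\Big]+\frac{1-q}{1+q}\cdot\frac{\sin K\theta\sin\theta}{1-\cos\theta}+\frac{(1-q)^2}{1+q}\cdot\frac{1-\cos K\theta}{1-\cos\theta}.
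\end{align*}
The bracket is at most $1$. Since $|\sin Ky|\leq K|\sin y|$, the two trigonometric quotients are at most $2K$ and $K^2$. Finally, $\frac{1-q}{1+q}=\tanh(\phi/2)\leq\phi/2$ and $1-q\leq\phi$. This proves $\Sigma_K\leq\eta\Sigma_0$.

(b) Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$, and set
\begin{align*}
p(y)=\frac{\mu y}{1+\mu y}\Big(1-\frac{\mathcal T_K(1-y/2)}{\cosh K\phi}\Big).
\end{align*}
The second factor vanishes at $y=-1/\mu$, because $\mathcal T_K(\cosh\phi)=\cosh K\phi$. So $p$ is a polynomial of degree $K$, and $p(\bT)_{jk}=0$ for $|j-k|>K$. With the weights $\bm B=-p(\bT)$, a longest path minimizes $\tr(\bX p(\bT)\bX^T)$. The spectrum of $\bT$ lies in $[0,4]$, where $|\mathcal T_K(1-y/2)|\leq1$. Since $\bI-\bW=\mu\bT(\bI+\mu\bT)^{-1}$, every $\bl$ satisfies
\begin{align*}
\big|\tr(\bX p(\bT)\bX^T)-\cF(\bl)\big|\leq\frac{\cF(\bl)}{\cosh K\phi}.
\end{align*}
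The ratio is therefore at most $(\cosh K\phi+1)/(\cosh K\phi-1)=\coth^2(K\phi/2)$.
\end{proof}

For normalized columns the additive bound is $2Ne^{-K\phi}$, whereas (\ref{old}) grows quadratically in $N$. For $0<\eps\leq1$, part (b) gives the ratio $1+\eps$ as soon as $K\phi\geq\ln(6/\eps)$. If this requires $K\geq N-1$, we search exhaustively instead. In both cases the runtime is at most
\begin{align}\label{fptas}
(CMN)^{O(1)}\,(6/\eps)^{\ln(2C+1)/\phi}.
\end{align}
The exponent grows like $\sqrt\mu$. The next lemma shows that ORKA cannot avoid this: it needs $K\geq\sqrt\mu/10$ just to reach the ratio $2$.

\begin{lemma}\label{lem:example}
Let $M=N\geq8$, $\mu=N^2$, $C=1$ and $K<N-1$. There is a matrix $\bD$ with $\cF(\bl_K)>0$ and $\cF(\bl_K)\geq\frac{\mu}{5\pi^2K^2}\cF^*$.
\end{lemma}
\begin{proof}
We let a smooth wave move over a static texture. Let $\by$ be a sinusoid of period $N$ with $\|\by\|=N/(2\pi K)$. Let $\bz$ be the first unit vector with its Fourier components at the frequencies $\pm1$ removed, and put $\bm d_k=\bz+\bJ^k\by$. All shifts of $\by$ are orthogonal to all shifts of $\bz$. For $0<|t|\leq K$,
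\begin{align*}
\|\bJ^t\bz-\bz\|^2=2-\tfrac8N\sin^2(\pi t/N)\geq1>4\sin^2(\pi t/N)\|\by\|^2=\|\bJ^t\by-\by\|^2.
\end{align*}
So every off-diagonal summand of $\cF_K$ is minimal exactly when $\lambda_j=\lambda_k$, and $\bl_K$ is constant. The nonzero eigenvalues of $\bT$ are at least $4/N^2$, so those of $\bI-\bW$ are at least $4/5$. Since $\sum_k\bJ^k\by=\bm0$, we get $\cF(\bl_K)\geq\frac45N\|\by\|^2$. On the other hand, the choice $\lambda_k=k$, $\bu_k=\by$ shows that $\cF^*\leq N\|\bz\|^2\leq N$.
\end{proof}

\subsection{The sampled approximation graph}

Instead of discarding the distant columns, we now represent them by a few samples. We use the samples to propose a matrix $\bU$, and we evaluate every proposal with the exact objective. A bad sample can thus never appear better than it is. By (\ref{square}), a good sample only costs the square of its error. We fix
\begin{align*}
L=\min\{N,\lceil\sqrt\mu\rceil\},\qquad S=160K,\qquad\rho=K+L+1,\qquad\Gamma=2C(1+L/K).
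\end{align*}
Then $L-1<\sqrt\mu$, and hence $(L-1)\phi<1$. Since $\Gamma\geq2$, $C\leq\Gamma$ and $L\leq K\Gamma$, any fixed polynomial in $K,L,C$ is $\Gamma^{O(K)}$. All implied constants in this subsection are absolute.

\begin{definition}
A sketch at $t\in[N]$ is a vector
\begin{align}\label{sketch}
\bv=\sum_{|d|\leq K}g(d)\,\bx_{\cR(t+d)}+\frac\omega S\sum_{a=1}^S\bx_{j_a},
\end{align}
where $\bX=\mathcal S_{-\bl}(\bD)$ for some feasible $\bl$ with $\lambda_t=0$, and where $j_1,\ldots,j_S\in[N]$ satisfy $\sum_a|j_a-t|\leq2S\rho$. Repeated indices are allowed. The set of all sketches at $t$ is $\cV_t$.
\end{definition}

\begin{lemma}\label{lem:sketch}
Let $\bl$ be feasible, $\bU=\bX\bW$ and $t\in[N]$. Then some $\bv\in\cV_t$ satisfies
\begin{align*}
\|\bJ^{-\lambda_t}\bv-\bu_t\|^2\leq\frac{2q^K}S\,\sigma_t^2.
\end{align*}
\end{lemma}
\begin{proof}
Subtracting $\lambda_t$ from all shifts multiplies $\bX$ and $\bU$ by $\bJ^{\lambda_t}$, so we may assume $\lambda_t=0$. Draw $\xi_1,\ldots,\xi_S$ independently from the law of $\xi$ conditioned on $|\xi|>K$. Put $j_a=\cR(t+\xi_a)$ and define $\bv$ by (\ref{sketch}). By Lemma~\ref{lem:W} we have $\E\bv=\bu_t$ and
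\begin{align*}
\E\|\bv-\bu_t\|^2=\frac{\omega^2}S\E\|\bx_{j_1}-\E\bx_{j_1}\|^2\leq\frac{\omega^2}S\E\|\bx_{j_1}-\bu_t\|^2\leq\frac\omega S\sigma_t^2.
\end{align*}
Moreover $|j_a-t|\leq\min\{|\xi_a|,N\}$, so (\ref{tail}) gives $\E\sum_a|j_a-t|\leq S\rho$. A nonnegative random variable exceeds twice its mean with probability strictly less than $1/2$. Hence there is an outcome in which neither variable does, and $\omega\leq q^K$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
The set $\cV_t$ has at most $\Gamma^{O(K)}$ elements and can be listed in $M\Gamma^{O(K)}$ operations.
\end{lemma}
\begin{proof}
The first sum in (\ref{sketch}) is determined by at most $2K$ increments of $\bl$. This gives at most $(2C+1)^{2K}$ choices. The second sum is determined by the multiset of the $j_a$ and the shifts at these indices.

Suppose that $m$ of the indices are at least $t$. Sort their distances to $t$ as $r_1\geq\ldots\geq r_m\geq r_{m+1}=0$, and put $y_a=r_a-r_{a+1}$. The gaps $y_a$ determine these indices, and $\sum_ar_a=\sum_aay_a$. Given the gaps, there are at most $\prod_a(2Cy_a+1)$ choices for the shifts. The $S-m$ indices below $t$ are treated in the same way. Every admissible multiset satisfies $1\leq\exp(2S-\sum_a|j_a-t|/\rho)$. So the number of choices for the second sum is at most
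\begin{align*}
e^{2S}\sum_{m=0}^SZ_mZ_{S-m},\qquad Z_m=\prod_{a=1}^m\sum_{y\geq0}(2Cy+1)e^{-ay/\rho}.
\end{align*}
The inner sum is at most $2C(1-e^{-a/\rho})^{-2}\leq2C(1+\rho/a)^2$. Since $1+\rho/S\leq\Gamma$, we obtain
\begin{align*}
Z_m\leq(2C)^m\binom{\rho+S}S^2\leq(2C)^m(e\Gamma)^{2S}.
\end{align*}
This proves the bound on $|\cV_t|$.

The gaps are listed by depth first search. There are no dead ends, since the remaining gaps can always be set to zero. A choice of shifts at some indices extends to a feasible vector exactly when consecutive indices $j\leq j'$ satisfy $|\lambda_j-\lambda_{j'}|\leq C(j'-j)$. We discard the choices that fail this test and evaluate (\ref{sketch}) in $O(MK)$ operations for each of the others.
\end{proof}

Using an independent sketch at every column would be too inaccurate, because the differences of the errors are multiplied by $\mu$. We only use sketches at the junctions
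\begin{align*}
t_i=1+(i-1)L,\qquad i=1,\ldots,b,\qquad b=\lceil N/L\rceil.
\end{align*}
With $t_{b+1}=N+1$, the objective splits as $\cE=\sum_{i=1}^b\cE_i$, where
\begin{align*}
\cE_i=\sum_{k=t_i}^{t_{i+1}-1}\big(\|\bx_k-\bu_k\|^2+\mu\|\bu_{k+1}-\bu_k\|^2\big).
\end{align*}
Here and below, every term and every condition involving the index $N+1$ is omitted.

Write $t=t_i$ and $t'=t_{i+1}$. For $\bv,\bv'\in\mathbb R^M$, the $i$-th \emph{block problem} is to minimize $\cE_i$ over all feasible $(\lambda_t,\ldots,\lambda_{t'})$ and all $\bu_t,\ldots,\bu_{t'}$ with
\begin{align}\label{boundary}
\lambda_t=0,\qquad\bu_t=\bv,\qquad\bu_{t'}=\bJ^{-\lambda_{t'}}\bv'.
\end{align}
For $i=b$ there is no $\bv'$. A block can still admit exponentially many shift vectors in $\sqrt\mu$, so we sample a second time.

\begin{lemma}\label{lem:block}
For all $\bv,\bv'$, the block problem can be solved up to the factor $1+4e\,q^K/S$ by a deterministic algorithm with $M\Gamma^{O(K)}$ operations.
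\end{lemma}
\begin{proof}
Let $I=\{t+1,\ldots,t'-1\}$ and $n=|I|\leq L-1<\sqrt\mu$. Fix the shifts, and thereby the boundary values (\ref{boundary}). As a function of the interior columns $\bU_I$,
\begin{align}\label{blockquad}
\cE_i=\tr(\bU_I\bA_I\bU_I^T)-2\langle\bX_I+\bm H,\bU_I\rangle+\text{const}.
\end{align}
Here $\bA_I$ is the principal submatrix of $\bA$ on $I$, and $\bm H$ depends only on the boundary values. The minimizer $(\bX_I+\bm H)\bA_I^{-1}$ is found in $O(ML)$ operations. If $n\leq S$, we try all of the at most $(2C+1)^{S+1}$ shift vectors and obtain the exact minimum. From now on let $n>S$. Then $K<\sqrt\mu$ and $q^K\geq1/e$, so it suffices to reach the factor $1+4/S$.

\emph{Algorithm.} Split $I$ into $S$ nonempty intervals $I_a$ of length at most $h=\lceil n/S\rceil\leq2n/S$. A guess consists of one index $j_a\in I_a$ for each $a$, together with shifts at $j_1,\ldots,j_S,t'$ that extend to a feasible vector with $\lambda_t=0$. Consecutive indices among $t,j_1,\ldots,j_S,t'$ are at most $2h$ apart. So there are at most $h^S(4Ch+1)^{S+1}=\Gamma^{O(K)}$ guesses. For each guess define
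\begin{align*}
\tilde{\bX}_I=\bv\bm1^T+\sum_{a=1}^S\bm Y_a,\qquad\bm Y_a=|I_a|\,(\bx_{j_a}-\bv)\,\bm e_{j_a}^T,\qquad\tilde{\bU}_I=(\tilde{\bX}_I+\bm H)\bA_I^{-1},
\end{align*}
where $\bm e_j$ are the unit vectors of $\mathbb R^I$. Now keep $\tilde{\bU}_I$, $\lambda_t$ and $\lambda_{t'}$ fixed, and minimize the true cost $\cE_i$ over all feasible interior shifts. Only $\sum_{k\in I}\|\bJ^{-\lambda_k}\bm d_k-\tilde{\bu}_k\|^2$ varies. This is a shortest path problem with at most $2CL+1$ states per column. We return the best result over all guesses.

\emph{Analysis.} Let $(\bl,\bU)$ be an optimal solution of the block problem, with value $\cE_i^*$. Choose the $j_a\in I_a$ uniformly and independently, and take the guessed shifts from $\bl$. The matrices $\bm Y_a$ are independent and $\E\tilde{\bX}_I=\bX_I$. By (\ref{blockquad}),
\begin{align*}
\cE_i(\bl,\tilde{\bU})-\cE_i^*=\tr\big((\tilde{\bX}_I-\bX_I)\bA_I^{-1}(\tilde{\bX}_I-\bX_I)^T\big).
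\end{align*}
Variances of independent summands add, and each variance is at most the second moment. So the expectation of this excess is at most
\begin{align}\label{blockvar}
\sum_a\E\tr(\bm Y_a\bA_I^{-1}\bm Y_a^T)\leq h\sum_{j\in I}(\bA_I^{-1})_{jj}\|\bx_j-\bv\|^2.
\end{align}
For $\bz\in\mathbb R^I$ extended by $z_t=0$, the Cauchy--Schwarz inequality gives $z_j^2\leq n\sum_{k=t}^{j-1}(z_{k+1}-z_k)^2\leq\frac n\mu\bz^T\bA_I\bz$. Taking $\bz=\bA_I^{-1}\bm e_j$ shows that $(\bA_I^{-1})_{jj}\leq n/\mu$. In the same way, $\bu_t=\bv$ gives
\begin{align*}
\sum_{j\in I}\|\bu_j-\bv\|^2\leq n^2\sum_{k=t}^{t'-2}\|\bu_{k+1}-\bu_k\|^2.
\end{align*}
Since $n^2\leq\mu$, it follows that
\begin{align*}
\sum_{j\in I}\|\bx_j-\bv\|^2\leq2\sum_{j\in I}\|\bx_j-\bu_j\|^2+2\sum_{j\in I}\|\bu_j-\bv\|^2\leq2\cE_i^*.
\end{align*}
Thus (\ref{blockvar}) is at most $\frac{2n}S\cdot\frac n\mu\cdot2\cE_i^*\leq\frac4S\cE_i^*$. Some guess has at most this excess, and optimizing the interior shifts can only lower its cost.
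\end{proof}

\begin{definition}
The sampled $(K,C)$-approximation graph has a start vertex, the layers $\cV_{t_1},\ldots,\cV_{t_b}$, and an end vertex. The start vertex is joined to all of $\cV_{t_1}$ by edges of weight zero. For $i<b$, every $\bv\in\cV_{t_i}$ is joined to every $\bv'\in\cV_{t_{i+1}}$. Every $\bv\in\cV_{t_b}$ is joined to the end vertex. An edge leaving layer $i$ stores the solution of its block problem from Lemma~\ref{lem:block}, and its weight is the cost of that solution.
\end{definition}

A path through $\bv_1,\ldots,\bv_b$ defines an object as follows. Let $(\bl^i,\bU^i)$ be the stored block solutions. Put $c_1=0$, $c_{i+1}=c_i+\lambda^i_{t_{i+1}}$, and
\begin{align}\label{glue}
\lambda_k=c_i+\lambda^i_k,\qquad\bu_k=\bJ^{-c_i}\bu^i_k,\qquad t_i\leq k\leq t_{i+1}.
\end{align}
By (\ref{boundary}), the two blocks that meet at $t_{i+1}$ both assign to it the shift $c_{i+1}$ and the column $\bJ^{-c_{i+1}}\bv_{i+1}$. So $(\bl,\bU)$ is well defined and $\bl$ is feasible. Since $\bJ$ is orthogonal, $\cE(\bl,\bU)$ equals the weight of the path. The shifts that generated the sketches need not agree with each other or with $\bl$.

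\begin{algorithm}
\KwData{$\bD\in\mathbb R^{M\times N}$, $\mu>0$, integers $C,K\geq1$}
\KwResult{object $\mathcal S_{\hat{\bl}}(\hat{\bU})$}
List the sketches at the junctions $t_1,\ldots,t_b$\;
Compute the edge weights by Lemma~\ref{lem:block}\;
Find a shortest path from start to end and obtain $\hat{\bl}$ from (\ref{glue})\;
Set $\hat{\bU}=\mathcal S_{-\hat{\bl}}(\bD)\bW$ by solving tridiagonal systems\;
\caption{Object reconstruction using the sampled approximation graph}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\bD\in\mathbb R^{M\times N}$, $\mu>0$ and $C,K\geq1$, Algorithm~\ref{alg} returns a feasible $\hat{\bl}$ and a matrix $\hat{\bU}$ with
\begin{align*}
\cE(\hat{\bl},\hat{\bU})=\cF(\hat{\bl})\leq\Big(1+\frac{e^{-K\phi}}K\Big)\cF^*.
\end{align*}
It is deterministic and uses $MN\,(2C(1+L/K))^{O(K)}$ arithmetic operations.
\end{theorem}
\begin{proof}
The graph is acyclic and has at most $N\Gamma^{O(K)}$ edges. The runtime thus follows from Lemmas~\ref{lem:count} and~\ref{lem:block}. As $\cF(\hat{\bl})$ is at most the weight of a shortest path, it remains to find one light path.

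Let $(\bl,\bU)$ minimize (\ref{problem}), so that $\bU=\bX\bW$. Choose $\bv_i\in\cV_{t_i}$ by Lemma~\ref{lem:sketch}, and put
\begin{align*}
\bz_{t_i}=\bJ^{-\lambda_{t_i}}\bv_i-\bu_{t_i},\qquad V=\sum_{i=1}^b\|\bz_{t_i}\|^2\leq\frac{2q^K}S\sum_{i=1}^b\sigma_{t_i}^2.
\end{align*}
Extend these columns to $\bZ\in\mathbb R^{M\times N}$, linearly between consecutive junctions and constantly after $t_b$. A block has at most $L$ columns, so $\|\bZ\|_F^2\leq2LV$. If $b=1$, all columns of $\bZ$ are equal. Otherwise $L\geq\sqrt\mu$, and
\begin{align*}
\mu\sum_{k<N}\|\bz_{k+1}-\bz_k\|^2=\frac\mu L\sum_{i<b}\|\bz_{t_{i+1}}-\bz_{t_i}\|^2\leq4LV.
\end{align*}
In both cases $\|\bZ\|_{\bA}^2\leq6LV$.

Assign to $t_i$ the window $\{t_i,\ldots,t_i+L-1\}$ if $i<b$, and the window $\{N-L+1,\ldots,N\}$ if $i=b$. Each window contains its junction, and each index lies in at most two windows. From (\ref{sigma}) and $(L-1)\phi<1$ we get
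\begin{align*}
L\sum_i\sigma_{t_i}^2\leq2e\sum_{k=1}^N\sigma_k^2\leq4e\,\cF^*.
\end{align*}
Together with (\ref{square}), this yields
\begin{align*}
\cE(\bl,\bU+\bZ)=\cF^*+\|\bZ\|_{\bA}^2\leq(1+48e\,q^K/S)\,\cF^*.
\end{align*}

Column $t_i$ of $\bU+\bZ$ is $\bJ^{-\lambda_{t_i}}\bv_i$. Restrict $(\bl,\bU+\bZ)$ to block $i$, subtract $\lambda_{t_i}$ from the shifts, and multiply the columns by $\bJ^{\lambda_{t_i}}$. This preserves $\cE_i$, and the result satisfies (\ref{boundary}) for $\bv_i,\bv_{i+1}$. Put $\eps=q^K/K\leq1$. By Lemma~\ref{lem:block} and $S=160K$, the path through $\bv_1,\ldots,\bv_b$ has weight at most
\begin{align*}
\Big(1+\frac{4e}{160}\eps\Big)\Big(1+\frac{48e}{160}\eps\Big)\cF^*\leq(1+0.07\eps)(1+0.82\eps)\cF^*\leq(1+\eps)\cF^*.
\end{align*}
This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:ptas}
For $0<\eps\leq1$, problem (\ref{problem}) can be solved up to the factor $1+\eps$ in $MN(2C(1+\eps L))^{O(1/\eps)}$ operations. In particular, $(2MN)^{O(1/\eps)}$ operations suffice for all $\mu$ and $C$.
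\end{corollary}
\begin{proof}
Take $K=\lceil1/\eps\rceil$. For the second claim note that $L\leq N$. Shifts only matter modulo $M$, so we can replace $C$ by $\min\{C,M\}$.
\end{proof}

\begin{remark}
For rational input, all numbers in Algorithm~\ref{alg} lie in $\mathbb Q(\sqrt{1+4\mu})$, and their length is polynomial in $K$ and the input length. So Corollary~\ref{cor:ptas} also gives a polynomial time approximation scheme in the bit model.

For video data, shifts are taken from $\mathbb Z^2$, with the speed limit imposed on each coordinate. This squares every count of shift choices and changes nothing else. Theorem~\ref{thm:main} therefore holds for videos, with $M$ the number of pixels per frame.
\end{remark}

\section{Lower bounds on the runtime}\label{sec:lower}

We reduce from the following problem, called Gap-SAT$(\Delta,\gamma)$. The input is a formula with $n$ clauses. Each clause has at most three literals, on distinct variables, and each variable occurs in at most $\Delta$ clauses. One has to distinguish satisfiable formulas from formulas in which every assignment violates at least $\gamma n$ clauses. For suitable constants $\Delta$ and $\gamma\in(0,1)$ this is NP-hard \cite{PY91,ALMSS98}. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur16,MR17} asserts that for some $\Delta,\gamma$ and $\zeta>0$ it cannot be solved in time $O(2^{\zeta n})$. See \cite[Conjecture~2]{Man20} for this formulation. We only need it for deterministic algorithms.

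In this section $\gamma$ is rational and constants may depend on $\Delta$ and $\gamma$. We write $|\bD|$ for the encoding length of $\bD$, and $\eps_K=e^{-K\phi}/K$ for the relative error in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:red}
There are integers $\kappa,P_0\geq2$ and a rational $\delta>0$ with the following property. Let $\mu>0$ be rational, let $C,k\geq1$ be integers, and put $G=1+\lfloor\delta\sqrt\mu/k\rfloor$. From an instance of Gap-SAT$(\Delta,\gamma)$ with
\begin{align}\label{capacity}
n\leq k\big(1+\lfloor\log_{P_0}(CG)\rfloor\big)
\end{align}
one can construct a rational matrix $\bD$ with $N=O(k+\sqrt\mu)$ and $M=O(nCN)$, such that any feasible $\bl$ with
\begin{align}\label{needed}
\cF(\bl)\leq\cF^*+\eps_{\kappa k}\|\bD\|_F^2
\end{align}
decides the instance. The construction and the decision take time polynomial in $M$, $N$ and the encoding length of $\mu$.
\end{lemma}
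\begin{proof}
Put $\delta=\gamma/(162\Delta^3)$, fix an even integer $B\geq1+12/\delta$, and let $P_0=B^{3\Delta}$. Set $m=\lceil n/k\rceil$, $p=3\Delta m$ and $P=B^p=P_0^m$. By (\ref{capacity}) we have $P\leq P_0CG$.

\emph{Step 1: sign vectors.} Divide the clauses into groups $1,\ldots,k$ of size at most $m$. Each variable shares a group with fewer than $p$ other variables. We can therefore greedily assign colors $c(x)\in[p]$ such that the variables of each group have distinct colors. Given $\bs^0,\ldots,\bs^k\in\{\pm1\}^p$, call $s^j_{c(x)}s^0_{c(x)}$ the local value of $x$ in group $j$. Define
\begin{align*}
\Psi(\bs^0,\ldots,\bs^k)={}&\#\{\text{clauses violated by the local values of their group}\}\\
&+\Delta\cdot\#\{(x,j,l):\ j<l,\ x\text{ occurs in groups }j\text{ and }l\text{ with different local values}\}.
\end{align*}
If the formula is satisfiable, then $\min\Psi=0$. In the other case $\Psi\geq\gamma n$ everywhere. To see this, give each variable one of its local values. A clause violated by this assignment is either violated locally or contains a variable with inconsistent local values. Each such variable lies in at most $\Delta$ clauses.

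Let $\chi_\Omega(\bs)=\prod_{a\in\Omega}s_a$. The violation indicator of a clause in group $j$ is a constant plus at most seven multiples of products $\chi_\Omega(\bs^j)\chi_\Omega(\bs^0)$. The inconsistency indicator of $(x,j,l)$ is $(1-s^j_{c(x)}s^l_{c(x)})/2$. Hence
\begin{align*}
\Psi=\Psi_0-\sum_{r=1}^Rb_r\,\chi_{\Omega_r}(\bs^{j_r})\chi_{\Omega_r}(\bs^{l_r}),\qquad j_r\neq l_r,\quad|\Omega_r|\leq3,\quad|b_r|\leq\Delta,
\end{align*}
with rational coefficients and $R\leq7n+3n\binom\Delta2\leq9\Delta^2n$. The sum $\beta=\sum_r|b_r|$ is at most $9\Delta^3n$, so $9\delta\beta\leq\gamma n/2$.

\emph{Step 2: shifts.} For $i\in\mathbb Z$ define $\bw(i)\in\{\pm1\}^p$ by $w_a(i)=1$ if and only if $(i\bmod B^a)<B^a/2$. These square waves have the common period $P$. With $i$ uniform modulo $P$, put
\begin{align*}
f_r(t,t')&=\E_i\big[\chi_{\Omega_r}(\bw(i+t))\chi_{\Omega_r}(\bw(i+t'))\big],\\
\bar\Psi(t_0,\ldots,t_k)&=\E_i\Psi(\bw(i+t_0),\ldots,\bw(i+t_k))=\Psi_0-\sum_rb_rf_r(t_{j_r},t_{l_r}).
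\end{align*}
In the unsatisfiable case, $\bar\Psi\geq\gamma n$ for all integers $t_0,\ldots,t_k$.

In the satisfiable case, take sign vectors with $\Psi=0$ and let $t_j=\sum_{a:\,s^j_a=-1}B^a/2$, which lies in $[0,P)$. Consider the effect of the shift $t_j$ on $w_a$. The summands with index above $a$ are multiples of $B^a$ and have no effect. The summand with index $a$, if present, flips the sign. The remaining summands total at most $B^a/(2(B-1))$, so they change at most a fraction $1/(B-1)$ of the values. Thus $w_a(i+t_j)=s^j_aw_a(i)$ except with probability at most $1/(B-1)$. Each term of $\Psi$ involves at most six such events. When all of them hold, the factors $w_a(i)$ cancel. Consequently
\begin{align}\label{complete}
\bar\Psi(t_0,\ldots,t_k)\leq\frac{12\beta}{B-1}\leq\delta\beta.
\end{align}

\emph{Step 3: the data.} The columns form runs $I_0,\ldots,I_k$ of length $G$, each followed by $P_0G$ zero columns. So $N=(k+1)(P_0+1)G$. Define
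\begin{align*}
W(j,l)=\sum_{a\in I_j,\,a'\in I_l}W_{aa'},\qquad\nu=\min_{j\neq l}W(j,l),\qquad\alpha_r=\frac{b_r\nu}{\Delta W(j_r,l_r)}\in[-1,1].
\end{align*}
Let $Q$ be the least multiple of $P$ with $Q\geq CN/\delta$. The rows form $R$ bands of length $Q$, each followed by $CN$ zero rows. In row $i=0,\ldots,Q-1$ of band $r$, the columns in $I_{j_r}$ have the entry $\chi_{\Omega_r}(\bw(i))$, and the columns in $I_{l_r}$ have the entry $\alpha_r\chi_{\Omega_r}(\bw(i))$. All other entries are zero. The matrix has the claimed size, and
\begin{align}\label{energy}
\|\bD\|_F^2\leq2RQG\leq18\Delta^2nQG.
\end{align}

\emph{Step 4: the objective.} Let $\bl$ be feasible, and recall that $\cF(\bl)=\|\bD\|_F^2-\sum_{a,a'}W_{aa'}\langle\bx_a,\bx_{a'}\rangle$. The columns of $\bD$ within a run are equal. So pairs from the same run contribute at most
\begin{align*}
\Lambda=\sum_j\sum_{a,a'\in I_j}W_{aa'}\|\bm d_a\|^2
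\end{align*}
to the sum, with equality if $\bl$ is constant on every run.

Now consider pairs from different runs. Since $|\lambda_a-\lambda_{a'}|<CN$, a band overlaps only with itself, and the overlap misses at most $CN\leq\delta Q$ of its rows. For $a\in I_{j_r}$ and $a'\in I_{l_r}$, band $r$ thus contributes $\alpha_rQ(f_r(\lambda_a,\lambda_{a'})+\vartheta)$ to $\langle\bx_a,\bx_{a'}\rangle$, for some $|\vartheta|\leq\delta$. By (\ref{phi}) we have $(G-1)\phi\leq\delta$. Applying (\ref{harnack}) to both indices shows that
\begin{align*}
G^2W_{aa'}/W(j_r,l_r)\in[e^{-2\delta},e^{2\delta}]\subset[1-3\delta,1+3\delta].
\end{align*}
Let $a_j\in I_j$ be independent and uniform, and put $H=2\nu Q/\Delta$. The total contribution of band $r$ from pairs in different runs then differs from $Hb_r\E f_r(\lambda_{a_{j_r}},\lambda_{a_{l_r}})$ by at most $4\delta|b_r|H$. Summing over $r$, the pairs from different runs contribute
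\begin{align*}
H\big(\Psi_0-\E\bar\Psi(\lambda_{a_0},\ldots,\lambda_{a_k})\big),
\end{align*}
up to an error of at most $4\delta\beta H$.

Set $\Theta=\|\bD\|_F^2-\Lambda-H\Psi_0+5\delta\beta H$. In the satisfiable case, let $\bl$ take the value $t_j$ from (\ref{complete}) on $I_j$. This extends to a feasible vector across the zero columns, because $P\leq CP_0G$. Hence $\cF^*\leq\Theta$. In the unsatisfiable case every feasible $\bl$ satisfies
\begin{align*}
\cF(\bl)\geq\Theta+(\gamma n-9\delta\beta)H\geq\Theta+\gamma nH/2.
\end{align*}

\emph{Step 5: the gap.} By (\ref{harnack}) we have $\nu\geq G^2e^{-N\phi}/N$, and by (\ref{phi}) we have $N\phi\leq2(P_0+1)(k\phi+\delta)$. With (\ref{energy}) this gives
\begin{align*}
\frac{\gamma nH/2}{\|\bD\|_F^2}\geq\frac{\gamma\nu}{18\Delta^3G}\geq\frac{\gamma\,e^{-2(P_0+1)(k\phi+\delta)}}{36\Delta^3(P_0+1)k}>\eps_{\kappa k}
\end{align*}
for a sufficiently large constant $\kappa$. Under (\ref{needed}), the formula is therefore satisfiable if and only if $\cF(\bl)<\Theta+\gamma nH/2$. Both sides are rational and computable in polynomial time.
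\end{proof}

Since $\cF^*\leq\|\bD\|_F^2$, the ratio $1+\eps_{\kappa k}$ implies (\ref{needed}). For $K=\kappa k$, the right side of (\ref{capacity}) is of order $K\log(2C(1+\sqrt\mu/K))$. This is also the order of the exponent in the runtime bound of Theorem~\ref{thm:main}. We state the consequences for the two extreme regimes, fixed $\eps$ and fixed $\mu$.

\begin{theorem}\label{thm:lower}
For every fixed rational $\mu>0$ and every fixed $C\geq1$, problem (\ref{problem}) is NP-hard. Under Gap-ETH there is a constant $c>0$ such that the following holds.
\begin{enumerate}
\item[(a)] For every sufficiently small fixed $\eps>0$, no algorithm achieves the ratio $1+\eps$ in time $O((|\bD|+\mu)^{c/\eps})$, even for $C=1$ and integer $\mu$.
\item[(b)] For every fixed rational $\mu>0$ and every fixed $C\geq1$, no algorithm achieves the ratio $1+\eps$ for all $\eps\in(0,1)$ in time $|\bD|^{O(1)}\eps^{-c\ln(2C+1)/\phi}$.
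\end{enumerate}
Thus the exponents in Corollary~\ref{cor:ptas} and in (\ref{fptas}) are optimal up to a constant factor.
\end{theorem}
\begin{proof}
For $k=n$, condition (\ref{capacity}) holds. With $\mu$ and $C$ fixed, Lemma~\ref{lem:red} is then a polynomial reduction, which proves NP-hardness.

(a) Let $k=\lfloor1/(e\kappa\eps)\rfloor$ and $\sqrt\mu=\kappa k\lceil1/\delta\rceil P_0^{\lceil n/k\rceil}$. Then (\ref{capacity}) holds for $C=1$. Also $\kappa k\phi\leq1$, so $\eps_{\kappa k}\geq1/(e\kappa k)\geq\eps$. The construction time and $|\bD|+\mu$ are at most $\mathrm{poly}(n)2^{c_1\eps n}$, where $c_1$ does not depend on $\eps$. The assumed algorithm would solve Gap-SAT in time $\mathrm{poly}(n)(2^{c_1\eps n}+2^{c_1cn})$. This contradicts Gap-ETH if $\eps,c<\zeta/c_1$.

(b) Let $m_0=1+\lfloor\log_{P_0}C\rfloor$ and $k=\lceil n/m_0\rceil$. Then (\ref{capacity}) holds and the reduction takes polynomial time. Moreover $\ln(2C+1)\leq c_2m_0$, where $c_2$ depends only on $P_0$. For a rational $\eps\in[\eps_{\kappa k}/2,\eps_{\kappa k}]$ we get
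\begin{align*}
\eps^{-c\ln(2C+1)/\phi}\leq\mathrm{poly}(n)\,e^{c\kappa k\ln(2C+1)}\leq\mathrm{poly}(n)\,e^{c\kappa c_2n}.
\end{align*}
This contradicts Gap-ETH if $c<\zeta\ln2/(\kappa c_2)$, a bound that depends on neither $\mu$ nor $C$.
\end{proof}

\section{Conclusion}

Object reconstruction in the model of Bossmann and Ma is NP-hard, but it can be solved to any fixed relative accuracy in time linear in the data size and polynomial in $C$ and $\sqrt\mu$. The exponential dependence of ORKA on $\sqrt\mu$ comes from discarding distant measurements, and it disappears when they are sampled. Under Gap-ETH, the exponents of our runtime bounds can only be improved by constant factors.

These results are theoretical, and we have not tested the algorithms numerically. The weights of Theorem~\ref{thm:band}(b) can be inserted into an existing ORKA implementation without enlarging its graph. The constants in Algorithm~\ref{alg} are far too large for direct use, and reducing them is a natural next step. Our guarantees concern one object at a time. Whether several overlapping objects can be recovered jointly with a similar guarantee remains open.

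\end{document}
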